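# An Odds-Ratio Law for Individual Risk with Arbitrary Ordered Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment can improve the whole outcome distribution and still harm some of its recipients. The marginal distributions cannot reveal this, because the classical lower bound on the fraction negatively affected (FNA) is zero under stochastic dominance. For binary outcomes, Wu, Ding, Geng and Liu showed that a bound on the correlation between the potential outcomes makes this lower bound informative. This article treats all ordered outcomes by bounding the maximal correlation by $\rho$. We prove that a joint law with no harm exists if and only if every cumulative odds ratio is at least $\rho^{-2}$. The case $\rho=1$ is Strassen's theorem on the line. For arbitrary marginals, the best binary bound over cutpoints determines the sharp lower bound on FNA within a factor $2+4\log(1/\rho)$, and the logarithm cannot be removed. The same formula is exact to first order at the no-harm threshold. For ordinal outcomes with a unique weakest cutpoint, it is exact on an explicit interval of $\rho$. We also compute the sharp bounds by semidefinite programming and give confidence limits for ordinal outcomes that need no margin condition.

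**Keywords:** Causal Inference; Fraction Negatively Affected; Maximal Correlation; Monotone Coupling; Partial Identification

## 1. Introduction

Knowing that a treatment helps a population does not tell us how many of its members it hurts (Heckman et al., 1997; Kallus, 2022). The fraction negatively affected (FNA) is the probability that the outcome under treatment is worse than the same individual's outcome under control. It depends on the joint law of the two potential outcomes, of which data identify only the marginals.

Two classical theorems describe what the marginals imply. Zero harm is possible exactly when the treated distribution stochastically dominates the control distribution (Strassen, 1965). More generally, the smallest possible FNA is the largest violation of dominance (Makarov, 1982; Rüschendorf, 1982; Fan and Park, 2010; Lu et al., 2018). Thus a drug with a common odds ratio of 1.05 and a drug with a common odds ratio of 20 receive the same lower bound, namely zero.

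Wu et al. (2024) separated these two cases for binary outcomes. They derived sharp bounds on FNA under a range for the Pearson correlation between the potential outcomes. In particular, if the correlation is at most $\rho$, some individuals must be harmed unless the odds ratio reaches $\rho^{-2}$. Their argument uses the fact that a $2\times2$ table with fixed margins has one free parameter, and they left general outcomes for future work.

Several approaches exist beyond the binary case. He and Li (2026) and Chaoge et al. (2026) assume a parametric copula. Bodik et al. (2025) use the Pearson correlation to build prediction intervals, with guarantees mainly for elliptical laws. Frandsen and Lefgren (2021) and Mandel and Rodan (2026) impose qualitative forms of positive dependence. Kaas et al. (2009) study a related problem for sums with a given measure of association. Nutz and Wang (2022) construct the no-harm coupling with the smallest covariance, but that coupling can be deterministic and so perfectly dependent. These results do not say how weakly dependent two potential outcomes can be if nobody is harmed.

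One can apply the binary result to each dichotomization of the outcome. This gives necessary conditions, with no evident reason for them to be sufficient. The $2\times2$ tables must all come from one joint law, and that law must also control correlations between other functions of the outcomes. Indeed, a bound on the correlation between every pair of events does not imply the same bound for functions (Peyre, 2010). We show that the dichotomized conditions are nevertheless sufficient, even when the correlation between *all* functions of the two outcomes is bounded by $\rho$.

Our contributions are threefold. First, we find the exact no-harm threshold for arbitrary marginals. It is the inverse square root of the smallest cumulative odds ratio. Second, we determine how much harm is forced below the threshold, in closed form up to a factor of optimal order, and exactly to first order near the threshold. Third, we characterize the sharp bounds by a semidefinite program whose dual yields confidence limits. For one-sided inference, these need weaker rate conditions than those of Wu et al. (2024), even for binary outcomes.

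Section 2 gives the notation and the known bounds. Section 3 contains the main results, conditional on covariates. Section 4 treats the marginal FNA and inference. Section 5 illustrates the results with a stroke trial, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2. Setup

### 2.1 Notation

Units are independent copies of $(X,A,Y^0,Y^1)$, where $X$ holds the covariates, $A\in\{0,1\}$ is the treatment and $Y^a$ is a real-valued potential outcome. Larger outcomes are better, and we observe $(X,A,Y)$ with $Y=Y^A$. We impose no continuity or moment conditions.

**Assumption 1.** (a) $(Y^0,Y^1)$ is independent of $A$ given $X$. (b) The propensity score $e(x)=\mathbb P(A=1\mid X=x)$ is bounded away from 0 and 1.

Assumption 1 identifies $F_a(t)=\mathbb P(Y^a\le t\mid X=x)$ and its quantile function $Q_a(w)=\inf\{t:F_a(t)\ge w\}$. Every coupling of $F_0$ and $F_1$, that is, every joint law with these marginals, is compatible with the data. Until Section 4 we fix $x$ and mostly suppress it.

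### 2.2 Causal Estimands

The targets are
$$\mathrm{FNA}(x)=\mathbb P(Y^1<Y^0\mid X=x),\qquad \mathrm{FNA}=\mathbb E\{\mathrm{FNA}(X)\}.$$
Replacing $Y^1$ by $Y^1-\delta$ gives $\mathbb P(Y^1-Y^0<\delta\mid X=x)$, so our bounds apply at every point of the distribution of the individual effect.

For a cutpoint $t$, define
$$\alpha_t=\{1-F_0(t)\}F_1(t),\qquad \beta_t=F_0(t)\{1-F_1(t)\},\qquad \mathrm{OR}_t=\beta_t/\alpha_t,$$
with $\mathrm{OR}_t=\infty$ if $\alpha_t=0$. Thus $\mathrm{OR}_t$ is the odds ratio of treatment on the event $\{Y>t\}$.

### 2.3 Existing Bounds on FNA

**Lemma 1 (Known Bounds).** Suppose Assumption 1 holds.

(a) The minimum of $\mathrm{FNA}(x)$ over all couplings is $\sup_t\{F_1(t)-F_0(t)\}=\sup_t(\alpha_t-\beta_t)$.

(b) If $\mathrm{Corr}\{\mathbb I(Y^0>t),\mathbb I(Y^1>t)\}\le\rho$ whenever this correlation is defined, then
$$\mathrm{FNA}(x)\ \ge\ \ell_\rho:=\sup_t\,\max\big\{\alpha_t-\rho\sqrt{\alpha_t\beta_t},\ \alpha_t-\beta_t,\ 0\big\}.\tag{1}$$

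Part (a) is Makarov's bound. Part (b) is Theorem 1 of Wu et al. (2024) applied at each cutpoint. It holds because $\mathbb P(Y^1\le t<Y^0)$ equals $\alpha_t$ minus the covariance of the two indicators. We call $\ell_\rho$ the *cutpoint bound*.

## 3. A Scale-Free Sensitivity Analysis for FNA(x)

### 3.1 The Role of the Maximal Correlation

The maximal correlation (Gebelein, 1941; Rényi, 1959) is
$$R(Y^0,Y^1)=\sup_{f,g}\mathrm{Corr}\{f(Y^0),g(Y^1)\}=\sup_g\left[\frac{\mathbb V\,\mathbb E\{g(Y^1)\mid Y^0\}}{\mathbb V\,g(Y^1)}\right]^{1/2}.$$
The suprema run over functions with finite positive variance, and $R=0$ if either variable is constant.

**Assumption 2 (Bounded Dependence).** Given $X=x$, $R(Y^0,Y^1)\le\rho$, where $\rho=\rho(x)\in[0,1]$ is specified.

Three standard properties support this choice. First, $R$ is the absolute Pearson correlation for binary pairs and for bivariate normal pairs, the two cases treated by Wu et al. (2024). Second, $R$ needs no numerical scores for the outcome levels. It cannot increase when either variable is transformed, possibly with independent noise. We refer to this as *data processing*. Third, if $(Y^0,Y^1)$ is produced from independent pairs of shocks, with one member of each pair acting in each arm, then $R$ is at most the largest maximal correlation within a pair (Witsenhausen, 1975).

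Let $\Pi_\rho$ be the set of couplings that satisfy Assumption 2, and put
$$L_\rho=\inf_{\Pi_\rho}\mathrm{FNA}(x),\qquad U_\rho=\sup_{\Pi_\rho}\mathrm{FNA}(x).$$
The set $\Pi_\rho$ is convex and contains the independent coupling. Hence the identified set is an interval with these endpoints.

### 3.2 The Exact Threshold for No Harm

Define
$$\rho^*=\Big(\inf_t\mathrm{OR}_t\Big)^{-1/2}\in[0,\infty].\tag{2}$$

**Theorem 1 (Odds-Ratio Law).** Suppose Assumption 1 holds, and let $\rho\in[0,1]$.

(a) The following statements are equivalent:

- (i) some coupling in $\Pi_\rho$ has $Y^1\ge Y^0$ almost surely;
- (ii) $L_\rho=0$;
- (iii) $\alpha_t\le\rho^2\beta_t$ for every $t$, that is, $\rho\ge\rho^*$.

(b) When they hold, the coupling in (i) can be chosen so that each potential outcome is stochastically increasing in the other.

(c) If $\rho>0$ and $\alpha_t=\rho^2\beta_t$ for every $t$, the coupling in (i) is unique. Under it, $Y^1$ is the best of a geometric number of independent draws from $F_0$. The mean number of draws is $\rho^{-2}$, and the first draw is $Y^0$.

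At $\rho=1$, condition (iii) is stochastic dominance and part (a) is Strassen's theorem on the line. For binary outcomes it recovers the threshold in Corollary 1 of Wu et al. (2024). Part (b) shows that the threshold is unchanged if we also assume nonnegative correlation on every increasing scale, or the stronger assumption of Frandsen and Lefgren (2021). Part (c) gives the proportional odds model an individual-level meaning. The reciprocal of the common odds ratio is the smallest squared maximal correlation compatible with no harm.

The proof uses one copula for all marginals. Up to reflection, it is family 4.2.7 of Nelsen (2006), and the link between geometric maxima and proportional odds appears in Marshall and Olkin (1997). The property we need is that conditional expectation under this copula multiplies the variance of *every* function by exactly $\rho^2$. This is a form of the classical projective invariance of the Brownian bridge. The form of Theorem 1 was suggested by the distance formula of Arveson (1975), in which corner blocks determine the least norm of a triangular completion. That formula does not ensure nonnegative entries, and our proof does not use it.

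### 3.3 Improved Bounds on FNA(x)

To quantify harm below the threshold, define
$$\Delta_\rho=\sup_t(\alpha_t-\rho^2\beta_t)\in[0,1],\qquad \Psi_\rho(d)=d\left\{1+\log\frac1{\rho^2+(1-\rho^2)d}\right\},$$
with $\Psi_\rho(0)=0$. Let $\ell'_\rho$ and $\Delta'_\rho$ be the versions of $\ell_\rho$ and $\Delta_\rho$ computed from $\alpha'_t=F_0(t)\{1-F_1(t-)\}$ and $\beta'_t=\{1-F_0(t)\}F_1(t-)$.

**Theorem 2 (Closed-Form Bounds).** Suppose Assumption 1 holds.

(a) For all marginals and all $\rho\in[0,1]$,
$$\Delta_\rho/2\ \le\ \ell_\rho\ \le\ L_\rho\ \le\ \Psi_\rho(\Delta_\rho).$$
In particular, $\ell_\rho\le L_\rho\le\{2+4\log(1/\rho)\}\,\ell_\rho$ for $\rho>0$.

(b) Likewise, $\Delta'_\rho/2\le\ell'_\rho\le1-U_\rho\le\Psi_\rho(\Delta'_\rho)$.

(c) For each $0<\rho<8^{-1/2}$, there are marginals with $\ell_\rho>0$ and $L_\rho\ge\frac14\,\ell_\rho\log_2\{1/(8\rho^2)\}$.

At $\rho=1$ we have $\ell_1=\Psi_1(\Delta_1)$, so part (a) contains Makarov's value. For $\rho\ge1/2$, the cutpoint bound is within a factor of five of the sharp bound, however small that bound is and however many levels the outcome has. Part (c) shows that the order $\log(1/\rho)$ is optimal.

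Near the threshold the factor disappears. Let $\Gamma$ be the closure of $\{(F_0(t),F_1(t)):t\in\mathbb R\}$. For $0<\rho^*<1$, put
$$\alpha_*=\max\big\{(1-u)v:\ (u,v)\in\Gamma,\ (1-u)v=\rho^{*2}u(1-v)\big\}.$$
This is the largest $\alpha_t$ among the cutpoints with the smallest odds ratio, limits included.

**Theorem 3 (Sharpness of the Cutpoint Bound).** Suppose Assumption 1 holds.

(a) For arbitrary marginals with $0<\rho^*<1$, as $\rho\uparrow\rho^*$,
$$\alpha_*(1-\rho/\rho^*)\ \le\ \ell_\rho\ \le\ L_\rho\ \le\ \{\alpha_*+o(1)\}(1-\rho/\rho^*).$$

(b) Suppose the outcome has levels $1,\dots,K$, each with positive probability in both arms. Suppose also that $\rho^*\le1$ and that a unique $t\in\{1,\dots,K-1\}$ minimizes $\mathrm{OR}_t$. Let $r_-$ and $r_+$ be the thresholds (2) of the marginals conditioned on $\{Y^a\le t\}$ and on $\{Y^a>t\}$, respectively. Put $\gamma_-=\sqrt{F_0(t)F_1(t)}$, $\gamma_+=\sqrt{\{1-F_0(t)\}\{1-F_1(t)\}}$ and
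$$\rho_0=\max\left\{\frac{r_-\gamma_-}{1-r_-\gamma_+},\ \frac{r_+\gamma_+}{1-r_+\gamma_-}\right\}.$$
Then $\rho_0<\rho^*$, and $L_\rho=\ell_\rho=\alpha_t-\rho\sqrt{\alpha_t\beta_t}$ for all $\rho\in[\rho_0,\rho^*]$.

For binary outcomes $r_\pm=0$, so $\rho_0=0$, in agreement with Wu et al. (2024).

In the remaining cases the sharp bounds can be computed. Let $p=(p_0,p_1)$ be two positive probability vectors on $\{1,\dots,K\}$, and let $h$ be a matrix with entries in $[0,1]$. Write $L_\rho(p;h)$ for the minimum of $\sum_{j,k}h_{jk}\pi_{jk}$ over couplings $\pi$ of $p$ with maximal correlation at most $\rho$. The choice $h_{jk}=\mathbb I(k<j)$ gives $L_\rho$, and its complement gives $1-U_\rho$.

Any matrix $C$ can be written as $C_{jk}=c_0(j)+c_1(k)+C^\circ_{jk}$, where $p_0^\top C^\circ=0$, $C^\circ p_1=0$ and $p_1^\top c_1=0$. Let $\|C\|_p$ be the sum of the singular values of the matrix with entries $\{p_0(j)p_1(k)\}^{1/2}C^\circ_{jk}$.

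**Theorem 4 (Computation of the Sharp Bounds).**

(a) With $C\le h$ understood entrywise,
$$L_\rho(p;h)=\max_{C\le h}\big\{p_0^\top Cp_1-\rho\|C\|_p\big\}.\tag{3}$$

(b) For arbitrary $F_0,F_1$, let $p^N$ consist of two uniform vectors on $\{1,\dots,N\}$. Let $h^N_{jk}=\mathbb I\{Q_1(k/N)<Q_0((j-1)/N)\}$, with $Q_a(0)=-\infty$ and $Q_a(1)=\infty$. Then
$$0\le L_\rho-L_\rho(p^N;h^N)\le2/N.$$
The same holds for $1-U_\rho$ with $h^N_{jk}=\mathbb I\{Q_1((k-1)/N)\ge Q_0(j/N)\}$.

Problem (3) is a semidefinite program. The error in part (b) is uniform in the marginals and in $\rho$.

### 3.4 Comparison and Illustration

Assumption 2 is much stronger than the hypothesis of Lemma 1(b), and an analyst may prefer something in between. For the lower bound, this choice matters little.

**Corollary 1.** Let $\mathcal P$ be any class of couplings that contains $\Pi_\rho$ and whose members satisfy the hypothesis of Lemma 1(b). Then Theorems 1(a), 2(a) and 3 hold with $\mathcal P$ in place of $\Pi_\rho$.

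Indeed, the infimum over $\mathcal P$ lies between $\ell_\rho$ and $L_\rho$. One such class requires $\mathrm{Corr}\{g(Y^0),g(Y^1)\}\le\rho$ for every nondecreasing $g$. This is the Pearson upper bound of Wu et al. (2024), imposed on every scale of the outcome.

**Example 1 (Proportional Odds).** With a common odds ratio $\mathrm{OR}>1$, we have $\rho^*=\mathrm{OR}^{-1/2}$. The two drugs in Section 1 have thresholds 0.976 and 0.224. If $F_0$ is continuous, then $\alpha_*=\{\rho^*/(1+\rho^*)\}^2$. Hence $L_\rho\sim\rho^*(\rho^*-\rho)/(1+\rho^*)^2$ as $\rho\uparrow\rho^*$.

**Example 2 (Proportional Hazards).** Let $F_0$ be continuous and $1-F_1=(1-F_0)^{\mathrm{HR}}$ with $0<\mathrm{HR}<1$. At cumulative control hazard $s$, we have $1/\mathrm{OR}_t=(e^{s\,\mathrm{HR}}-1)/(e^s-1)$. By convexity this is at most $\mathrm{HR}$, which is its limit as $s\downarrow0$. Hence $\rho^*=\sqrt{\mathrm{HR}}$. A treatment with hazard ratio 0.8 shortens some lives unless the maximal correlation is at least 0.894.

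**Example 3 (Normal Shift).** Let $F_0=N(0,1)$ and $F_1=N(d,1)$ with $d>0$. Then $\log\mathrm{OR}_t=\int_{t-d}^t\Phi'/\{\Phi(1-\Phi)\}$. The integrand is even, and it is convex because the normal hazard is convex (Sampford, 1953). The minimum is therefore at $t=d/2$, and $\rho^*=\Phi(-d/2)/\Phi(d/2)$. For $d=0.5$ this is 0.670. A Gaussian copula, by contrast, allows no harm only at correlation one.

## 4. Sensitivity Analysis for FNA

### 4.1 Marginal Bounds and an Exact Test

Let $L_{\mathrm{FNA}}$ be the sharp lower bound on FNA under Assumptions 1 and 2. The couplings in the proofs of Theorems 1 and 2 are explicit and measurable in $x$. Therefore
$$\mathbb E\{\ell_{\rho(X)}(X)\}\le L_{\mathrm{FNA}}\le\mathbb E\big[\Psi_{\rho(X)}\{\Delta_{\rho(X)}(X)\}\big],$$
and $\mathrm{FNA}=0$ is compatible with the data if and only if $\rho(X)\ge\rho^*(X)$ almost surely.

In a trial without covariates, or within one stratum, the no-harm hypothesis has a finite-sample test.

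**Proposition 1.** Given independent samples from $F_0$ and $F_1$, let $S$ count the treated–control pairs in which the treated outcome is strictly smaller. Fix $\rho\in(0,1]$. For every $s$, the maximum of $\mathbb P(S\ge s)$ over all joint laws with no harm and $R\le\rho$ is attained when $F_0$ is standard logistic and $F_1$ is its upward shift by $2\log(1/\rho)$.

Thus the Wilcoxon–Mann–Whitney statistic has an exact worst-case null distribution at each $\rho$.

### 4.2 Estimation of the Bounds on FNA

Now let the outcome take values in $\{1,\dots,K\}$, with conditional probability vectors $p(x)=(p_0(x),p_1(x))$. Take $h_{jk}=\mathbb I(k<j)$ and drop it from the notation. A measurable choice of optimal tables gives $L_{\mathrm{FNA}}=\mathbb E[L_{\rho(X)}\{p(X)\}]$. The upper bound is handled in the same way with $1-h$.

Let $C$ solve (3). The singular value decomposition gives $C^\circ_{jk}=\langle f_j,g_k\rangle$ for vectors satisfying
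$$\textstyle\sum_jp_0(j)f_j=\sum_kp_1(k)g_k=0,\qquad\sum_jp_0(j)|f_j|^2=\sum_kp_1(k)|g_k|^2=\|C\|_p.$$
Define the outcome scores
$$\phi_0(j)=c_0(j)-\rho|f_j|^2/2,\qquad\phi_1(k)=c_1(k)-\rho|g_k|^2/2.\tag{4}$$

Fit $\hat e$ and $\hat p$ on a training sample, and let $\hat\phi_a(\cdot,x)$ be a measurable choice of the scores (4) at $\hat p(x)$ and $\rho(x)$. Put $\hat m_a(x)=\hat p_a(x)^\top\hat\phi_a(\cdot,x)$, $\hat e_1=\hat e$, $\hat e_0=1-\hat e$ and
$$\hat\psi=\sum_{a=0}^1\left[\hat m_a(X)+\frac{\mathbb I(A=a)}{\hat e_a(X)}\{\hat\phi_a(Y,X)-\hat m_a(X)\}\right].$$
Let $\hat L$ be the mean of $\hat\psi$ over an independent sample of size $n$. Let $\hat\sigma$ be the larger of its sample standard deviation and a fixed small $\sigma_0>0$.

Obtaining robust one-sided bounds from estimated dual solutions is an idea of Kallus (2022) and Ji et al. (2023). Here the dependence constraint itself involves the unknown marginals, which adds a product term to the bias.

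### 4.3 Asymptotic Properties

Let $\varepsilon_e$, $\varepsilon_0$ and $\varepsilon_1$ be the $L_2$ errors of $\hat e$, $\hat p_0$ and $\hat p_1$.

**Condition 1.** (a) For some $\kappa>0$, all entries of $p_a(x)$, $\hat p_a(x)$ and $\hat e_a(x)$ are at least $\kappa$. (b) $\varepsilon_e(\varepsilon_0+\varepsilon_1)+\varepsilon_0\varepsilon_1=o_{\mathbb P}(n^{-1/2})$.

**Condition 2 (Margin).** There are constants $B<\infty$ and $\omega\ge0$ and a function $\delta(x)\ge0$ such that:

(a) $q\mapsto L_{\rho(x)}(q)$ has a $B$-Lipschitz gradient on $\{q:|q-p(x)|<\delta(x)\}$;

(b) $\mathbb P\{\delta(X)\le s\}\le Bs^\omega$ for all $s>0$;

(c) $\varepsilon_0^2+\varepsilon_1^2+\|\hat p-p\|_\infty^{1+\omega}=o_{\mathbb P}(n^{-1/2})$.

**Theorem 5.** Suppose Assumption 1 and Condition 1 hold.

(a) We have $\hat L-L_{\mathrm{FNA}}=O_{\mathbb P}(n^{-1/2}+\varepsilon_0+\varepsilon_1)$. For every $z>0$,
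$$\liminf_n\ \mathbb P\big(\hat L-z\hat\sigma/\sqrt n\le L_{\mathrm{FNA}}\big)\ge\Phi(z).$$

(b) Suppose also that Condition 2 holds and that, with probability tending to one, the variance of $\hat\psi$ given the training sample is at least $\sigma_0^2$. Then $\sqrt n(\hat L-L_{\mathrm{FNA}})/\hat\sigma\to N(0,1)$ in distribution.

Under Assumption 2, part (a) gives a lower confidence limit for FNA itself. Wu et al. (2024) require each outcome regression to converge faster than $n^{-1/4}$ and, for $\rho>0$, a margin condition and a uniform rate. Theorem 5 needs such conditions only to center the estimator at the sharp bound. Coverage depends only on products of errors.

## 5. Application to a Stroke Trial

Mandel and Rodan (2026, Table 3) tabulate a six-level functional outcome from a randomized trial of intra-arterial treatment for stroke. Level 1 is death. We treat the empirical distributions as the marginals, so this illustration ignores covariates and sampling error.

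| Level $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Control | 59 | 32 | 81 | 44 | 35 | 16 |
| Treated | 49 | 13 | 52 | 43 | 49 | 27 |
| $\mathrm{OR}_t$ | 1.065 | 1.426 | 1.890 | 2.050 | 2.056 | |

Every odds ratio exceeds one, so Makarov's lower bound is zero. Theorem 1 shows that no harm is possible exactly when $\rho\ge\rho^*\approx0.969$.

The weakest cutpoint is $t=1$. There $r_-=0$, $r_+\approx0.696$, $\gamma_-\approx0.216$ and $\gamma_+\approx0.784$, which give $\rho_0\approx0.642$. By Theorem 3(b), the sharp lower bound for the full six-level outcome is
$$L_\rho\approx0.164-0.169\rho\qquad(\rho_0\le\rho\le\rho^*).$$
At $\rho=0.7$, at least 4.5% of patients are worse off under treatment. Throughout this range the survival margin determines the bound, and the grades of disability among survivors cannot raise it.

## 6. Discussion

The odds-ratio threshold found for binary outcomes governs every totally ordered outcome. Three limitations remain.

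First, Wu et al. (2024) phrase their open question for the Pearson correlation on one fixed scale. We have treated its scale-free version. A Pearson bound on a single scale does not imply the hypothesis of Lemma 1(b).

Second, outside the cases of Theorem 3, our closed forms generally determine the sharp bounds only up to the factor in Theorem 2. The exact values then require Theorem 4.

Third, Theorem 1 fails for partial orders. Take two binary endpoints. Let $Y^0$ be uniform on $\{(1,0),(0,1)\}$, and let $Y^1$ equal $(1,0)$, $(0,1)$ and $(1,1)$ with probabilities $1/4$, $1/4$ and $1/2$. The smallest odds ratio over increasing events is 3. Yet the only coupling that harms neither endpoint has maximal correlation $2^{-1/2}$, which exceeds $3^{-1/2}$. We do not know an explicit criterion for several endpoints.

---

# Supplementary Material

## S1. Auxiliary Results

Write $\theta=\rho^2$ and $\chi(u,v)=(1-u)v-\theta u(1-v)$, so that $\chi\{F_0(t),F_1(t)\}=\alpha_t-\theta\beta_t$. The function $\chi$ is nondecreasing in $v$, and it is strictly decreasing in $u$ when $v>0$.

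Let $w_0,w_1\in(0,1)$ and $t=Q_1(w_1)$. Then
$$Q_1(w_1)<Q_0(w_0)\ \Longrightarrow\ w_1\le F_1(t)\text{ and }F_0(t)<w_0\ \Longrightarrow\ \chi(w_0,w_1)<\Delta_\rho.\tag{S1}$$

For $\theta\in(0,1]$ and $s\in[0,1]$, put
$$H(s)=\frac{\theta}{1-(1-\theta)s},\qquad T(s)=sH(s).$$
The map $T$ is an increasing bijection of $[0,1]$ that multiplies odds by $\theta$. Direct calculation gives
$$1-T(s)=(1-s)H(s)/\theta,\qquad1-H(s)=(1-\theta)\{1-T(s)\}.\tag{S2}$$

**Lemma S1.** Let $W_0$ be uniform on $(0,1)$. Let $M\in[0,1]$ be independent of $W_0$ with $\mathbb P(M\le s)=H(s)$, and let $Z=\max(W_0,M)$.

(a) $Z$ has distribution function $T$.

(b) $\mathbb V\,\mathbb E\{g(Z)\mid W_0\}=\theta\,\mathbb Vg(Z)$ for every square-integrable $g$. Hence $R(W_0,Z)=\rho$.

(c) $\mathbb P(W_0\le s\mid Z)$ equals $1$ on $\{Z\le s\}$ and $(1-\theta)s$ on $\{Z>s\}$.

*Proof.* Write $1_s$ for the indicator of $[0,s]$. We have $\mathbb E\{1_s(Z)\mid W_0\}=H(s)1_s(W_0)$, which gives (a). For $s\le t$, (S2) yields
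$$\mathrm{Cov}\{H(s)1_s(W_0),H(t)1_t(W_0)\}=H(s)H(t)s(1-t)=\theta\,\mathrm{Cov}\{1_s(Z),1_t(Z)\}.\tag{S3}$$
By bilinearity, (b) holds for step functions. They are dense in $L_2$, so it holds in general. Finally, for $s\le t$,
$$\mathbb P(W_0\le s,Z>t)=s\{1-H(t)\}=(1-\theta)s\,\mathbb P(Z>t).$$
Together with $W_0\le Z$, this proves (c). ∎

**Lemma S2.** For all $\rho,d\in[0,1]$, there are uniform variables $W_0,W_1$ with $R(W_0,W_1)\le\rho$ and $\mathbb P\{\chi(W_0,W_1)<d\}\le\Psi_\rho(d)$.

*Proof.* If $d=1$ or $\rho=0$, take independent variables. In the first case $\Psi_\rho(1)=1$. In the second, $\mathbb P\{(1-W_0)W_1<d\}=\Psi_0(d)$.

Now let $\rho>0$ and $d<1$. Define
$$T_d(s)=\frac{\theta s+d}{1-(1-\theta)s}=d+cT(s),\qquad c=\frac{\theta+(1-\theta)d}{\theta}\ge1.$$
Then $\chi(u,v)<d$ if and only if $v<T_d(u)$. Also $T_d(1-d)=1$.

Take $(W_0,Z)$ from Lemma S1. If $d=0$, set $W_1=T(Z)$. Then $W_1\ge T(W_0)$, as required.

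If $d>0$, the variable $T_d(Z)$ is uniform on $[d,d+c]$. Set $W_1=T_d(Z)$ on $\{Z\le1-d\}$. This supplies density $1/c$ on $(d,1)$ and leaves the deficit
$$\lambda(v)=1-c^{-1}\mathbb I(v>d),\qquad\int_0^1\lambda=\mathbb P(Z>1-d).$$
On $\{Z>1-d\}$, draw $W_1$ independently from the density proportional to $\lambda$. Then $W_1$ is uniform, and $R(W_0,W_1)\le\rho$ by data processing.

On $\{Z\le1-d\}$ we have $W_1\ge T_d(W_0)$. Hence
$$\mathbb P\{W_1<T_d(W_0)\}=\int_0^1\lambda(v)\,\mathbb P\{T_d(W_0)>v\mid Z>1-d\}\,dv.$$
The range $v\le d$ contributes $d$. For $v\in(d,1)$, the point $s=T_d^{-1}(v)=(v-d)/\{\theta+(1-\theta)v\}$ is below $1-d$. By Lemma S1(c), the conditional probability equals
$$1-(1-\theta)s=\frac{\theta+(1-\theta)d}{\theta+(1-\theta)v}.$$
Since $1-c^{-1}=(1-\theta)d/\{\theta+(1-\theta)d\}$, the total is
$$d+\int_d^1\frac{(1-\theta)d}{\theta+(1-\theta)v}\,dv=\Psi_\rho(d).\qquad∎$$

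## S2. Proofs

### S2.1 Proof of Theorem 1

(a) Statement (i) implies (ii). If (ii) holds, then $\ell_\rho=0$ by Lemma 1(b), which gives (iii). If (iii) holds, then $\Delta_\rho=0$. Apply Lemma S2 with $d=0$ and set $Y^a=Q_a(W_a)$. The coupling lies in $\Pi_\rho$ by data processing, and it has no harm by (S1).

(b) If $\rho=0$, the coupling is independent. Otherwise $W_1=T(Z)$. The variable $Z=\max(W_0,M)$ is stochastically increasing in $W_0$, and $W_0$ is stochastically increasing in $Z$ by Lemma S1(c). Both properties survive the maps $Q_a$, because these maps are nondecreasing and their level sets are ordered intervals.

(c) The hypothesis says that $F_1=T\circ F_0$. Take a no-harm coupling in $\Pi_\rho$ and a point $t$ with $0<F_0(t)<1$. The indicators $I_a=\mathbb I(Y^a\le t)$ satisfy $I_1\le I_0$, so their correlation is $\sqrt{\alpha_t/\beta_t}=\rho$.

Thus $\mathbb V\,\mathbb E(I_1\mid I_0)=\rho^2\mathbb VI_1\ge\mathbb V\,\mathbb E(I_1\mid Y^0)$. Since $I_0$ is a function of $Y^0$, the two conditional expectations must coincide. Hence
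$$\mathbb P(Y^1\le t\mid Y^0)=H\{F_0(t)\}\,\mathbb I(Y^0\le t).$$
This also holds when $F_0(t)\in\{0,1\}$, and it determines the coupling. The expansion $H(s)=\sum_{j\ge0}\theta(1-\theta)^js^j$ gives the stated description. ∎

### S2.2 Proof of Theorem 2

(a) When $\alpha_t>\rho^2\beta_t$, the factorization $\alpha_t-\rho^2\beta_t=(\sqrt{\alpha_t}-\rho\sqrt{\beta_t})(\sqrt{\alpha_t}+\rho\sqrt{\beta_t})$ gives
$$\tfrac12(\alpha_t-\rho^2\beta_t)\le\alpha_t-\rho\sqrt{\alpha_t\beta_t}\le\alpha_t-\rho^2\beta_t.$$
Since also $\alpha_t-\beta_t\le\alpha_t-\rho^2\beta_t$, we obtain $\Delta_\rho/2\le\ell_\rho\le\Delta_\rho$. Lemma 1(b) gives $\ell_\rho\le L_\rho$. Lemma S2 with $d=\Delta_\rho$, together with (S1), gives $L_\rho\le\Psi_\rho(\Delta_\rho)$. Finally, $\Psi_\rho(d)\le d\{1+2\log(1/\rho)\}$.

(b) Every coupling in $\Pi_\rho$ satisfies
$$\mathbb P(Y^0\le t\le Y^1)\ge\max\big\{\alpha'_t-\rho\sqrt{\alpha'_t\beta'_t},\ \alpha'_t-\beta'_t\big\}.$$
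Hence $1-U_\rho\ge\ell'_\rho\ge\Delta'_\rho/2$.

For the other direction, set $Y^1=Q_1(W_0)$ and $Y^0=Q_0(W_1)$. If $Y^0\le Y^1$, then $t=Y^0$ satisfies $W_1\le F_0(t)$ and $F_1(t-)\le W_0$. It follows that $\chi(W_0,W_1)\le\Delta'_\rho$. Apply Lemma S2 with $d>\Delta'_\rho$ and let $d\downarrow\Delta'_\rho$. The case $\Delta'_\rho=1$ is trivial.

(c) Put $c=8\rho^2$. Let $Y^0$ be uniform on $(0,1)$. Let $F_1(t)=\min\{c/(1-t),1\}$ for $0\le t<1$, and $F_1(t)=0$ for $t<0$. Then $\ell_\rho=\Delta_\rho=c$, attained at $t=0$.

Let $t_j=1-2^jc$. For $0\le j\le\log_2(1/c)$, the events $\{t_j<Y^0\le t_{j-1},\ Y^1\le t_j\}$ are disjoint and imply harm. For each one, the two marginal probabilities have product $2^{j-1}c\cdot2^{-j}=4\rho^2$. Under any coupling in $\Pi_\rho$, each therefore has probability at least $4\rho^2-\rho\sqrt{4\rho^2}=c/4$. There are at least $\log_2(1/c)$ such events. ∎

### S2.3 Proof of Theorem 3(a)

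Here $\theta=\rho^{*2}\in(0,1)$, and $H$ and $T$ correspond to this value. Every $(u,v)\in\Gamma$ satisfies $v\le T(u)$. The first inequality follows from (1) by taking cutpoints that approach the point defining $\alpha_*$, and the second is Lemma 1(b).

For the third, fix $\epsilon>0$. Let $\pi_0$ be the law of $(W_0,Z)$ in Lemma S1, with coordinates $(w,z)$. We add mass below the diagonal and compensate on and above it, so that the maximal correlation falls at first order.

**Step 1: the mass below the diagonal.** Define the compact set
$$D=\{(w,z)\in[0,1]^2:\ w\ge u\text{ and }T(z)\le v\text{ for some }(u,v)\in\Gamma\}.$$
By (S1), the harm event $Q_1\{T(z)\}<Q_0(w)$ is contained in $D\cap\{z<w\}$.

Put $J(s)=(1-s)T(s)$. If $(s,s)\in D$, then $T(s)\le v\le T(u)\le T(s)$ for some $(u,v)\in\Gamma$. Hence $(u,v)=(s,T(s))$, and so $J(s)\le\alpha_*$.

For a smooth $m\ge0$ on $[0,1]^2$, define
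$$G(s,t)=\int_s^1\!\!\int_0^tm(w,z)\,dz\,dw,\qquad b(s)=\frac{G(s,s)}{s(1-s)}.$$
The function $b$ extends smoothly to $[0,1]$. We claim that $m$ can be chosen so that
$$\int_Dm\le\alpha_*+\epsilon,\qquad b>H\ \text{ on }[0,1].\tag{S4}$$

Start with $m_1=(\alpha_*+\epsilon)k^2w^{k-1}(1-z)^{k-1}$, whose total mass is $\alpha_*+\epsilon$. Its contribution to $b(s)$ is
$$(\alpha_*+\epsilon)\sum_{i=0}^{k-1}s^i\sum_{j=0}^{k-1}(1-s)^j,$$
which increases with $k$ to $(\alpha_*+\epsilon)/\{s(1-s)\}$. This limit exceeds $H$ on the compact set $\{J\le\alpha_*+\epsilon/2\}$, so one finite $k$ works on that whole set.

The set $\{J\ge\alpha_*+\epsilon/2\}$ is compact in $(0,1)$, and its diagonal points lie outside $D$. Add to $m_1$ a large multiple of a smooth nonnegative function that vanishes on $D$ and is positive at those points. This gives (S4).

**Step 2: the compensation.** The function $\zeta=\{H(b-H)\}^{1/2}$ is smooth. Put
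$$\Sigma(s,t)=\{H(s)H(t)+\zeta(s)\zeta(t)\}\{\min(s,t)-st\},$$
so that $\Sigma(s,s)=H(s)G(s,s)$. Define
$$\Lambda(s,t)=\begin{cases}-G(s,t),&t\le s,\\[2pt]\{H(t)G(t,s)-2\Sigma(s,t)\}/H(s),&s\le t.\end{cases}$$
The two expressions agree on the diagonal. The function $\Lambda$ vanishes on the boundary of the square, is smooth on each closed triangle, and satisfies
$$H(s)\Lambda(s,t)+H(t)\Lambda(t,s)=-2\Sigma(s,t).\tag{S5}$$

For each $s$, the function $t\mapsto\partial_s\Lambda(s,t)$ is smooth except for one bounded jump at $t=s$. Hence $\Lambda$ is the distribution function of a signed measure $\nu$ with zero marginals. This measure has density $m$ on $\{z<w\}$, a bounded density on $\{z>w\}$, and a bounded linear density on the diagonal.

The law $\pi_0$ has density $H'(z)\ge\theta(1-\theta)$ on $\{z>w\}$ and linear density $H(w)\ge\theta$ on the diagonal. It has no mass on $\{z<w\}$. So for all $\eta$ up to some $\eta_0>0$, the measure $\pi_\eta=\pi_0+\eta\nu$ is a probability law with the same marginals as $\pi_0$. By (S4), its probability of harm is at most $\eta(\alpha_*+\epsilon)$.

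**Step 3: the maximal correlation.** Under $\pi_\eta$, the operator $g\mapsto\mathbb E\{g(Z)\mid W_0\}$ has the form $\mathcal K_0+\eta\mathcal K_\nu$. The operator $\mathcal K_\nu$ annihilates constants and maps into mean-zero functions. Its norm is at most $2/\eta_0$, because $\eta_0\mathcal K_\nu$ is a difference of two contractions.

Since $\mathcal K_01_s=H(s)1_s$, we have $\mathrm{Cov}(\mathcal K_01_s,\mathcal K_\nu1_t)=H(s)\Lambda(s,t)$. For $g=\sum_ic_i1_{t_i}$, equations (S5) and (S3) give
$$\mathrm{Cov}(\mathcal K_0g,\mathcal K_\nu g)=-\sum_{i,j}c_ic_j\Sigma(t_i,t_j)\le-\theta\,\mathbb Vg(Z).$$
The inequality holds because the kernel $\zeta(s)\zeta(t)\{\min(s,t)-st\}$ is positive semidefinite. By Lemma S1(b) and the density of step functions, the squared maximal correlation of $\pi_\eta$ is at most
$$\theta(1-2\eta)+4\eta^2/\eta_0^2.$$

Take $\eta=(1+\epsilon)(1-\rho/\rho^*)$. For $\rho$ close enough to $\rho^*$, the last display is at most $\rho^2$. Hence $L_\rho\le(1+\epsilon)(\alpha_*+\epsilon)(1-\rho/\rho^*)$. Since $\epsilon$ was arbitrary, the result follows. ∎

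### S2.4 Proof of Theorem 3(b)

Put $u=F_0(t)$, $v=F_1(t)$ and $\theta=\rho^{*2}$, so that $v=T(u)$.

**Step 1: $r_\pm<1$ and $\rho_0<\rho^*$.** For a level $s<t$, write $u_s=F_0(s)$ and $v_s=F_1(s)$. Uniqueness of $t$ gives $v_s<T(u_s)$. Using $T(u)-T(u_s)=(u-u_s)H(u)H(u_s)/\theta$, the reciprocal of the conditional odds ratio at $s$ satisfies
$$\frac{v_s(u-u_s)}{u_s(v-v_s)}<\frac{T(u_s)(u-u_s)}{u_s\{T(u)-T(u_s)\}}=\frac{\theta}{H(u)}=\frac{\theta u}{v}\le1.$$
Thus $r_-<1$ and $r_-\sqrt{v/u}<\rho^*$. Both statements also hold when $t=1$, since then $r_-=0$.

Because $\gamma_-+\rho^*\gamma_+=\sqrt{v/u}$, the first term defining $\rho_0$ is below $\rho^*$. Reversing the outcome scale and exchanging the arms gives the corresponding statements for $r_+$.

**Step 2: the coupling.** Fix $\rho\in[\rho_0,\rho^*]$. Give the indicators of $\{Y^0\le t\}$ and $\{Y^1\le t\}$ the $2\times2$ table with correlation $\rho$. Its diagonal cells are $\gamma_\pm(\gamma_\pm+\rho\gamma_\mp)$. Its other cells are $\alpha_t-\rho\sqrt{\alpha_t\beta_t}$ and $\beta_t-\rho\sqrt{\alpha_t\beta_t}$, which are nonnegative.

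Within each cell, give the two outcomes their conditional marginals. Couple them independently in the off-diagonal cells. In the diagonal cells, use the no-harm couplings of Theorem 1, with maximal correlations at most $r_\pm$. The probability of harm is then $\alpha_t-\rho\sqrt{\alpha_t\beta_t}$.

**Step 3: the maximal correlation.** Decompose a centered function of $Y^0$ orthogonally as $f=f_\circ+f_-+f_+$. Here $f_\circ$ is constant on each side of $t$, and $f_\pm$ has mean zero and is supported on one side. Decompose a centered function $g$ of $Y^1$ in the same way.

By the construction, all cross terms in $\mathbb E(fg)$ vanish. Therefore
$$|\mathbb E(fg)|\le\rho\|f_\circ\|\|g_\circ\|+\sum_\pm r_\pm(\gamma_\pm+\rho\gamma_\mp)\|f_\pm\|\|g_\pm\|.$$
The condition $\rho\ge\rho_0$ says that $r_\pm(\gamma_\pm+\rho\gamma_\mp)\le\rho$. The Cauchy–Schwarz inequality then gives $|\mathbb E(fg)|\le\rho\|f\|\|g\|$. Hence
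$$L_\rho\le\alpha_t-\rho\sqrt{\alpha_t\beta_t}\le\ell_\rho\le L_\rho.\qquad∎$$

### S2.5 Proof of Theorem 4

(a) Let $\mathcal S$ be the compact convex set of matrices
$$\pi_{jk}=p_0(j)p_1(k)+\{p_0(j)p_1(k)\}^{1/2}E_{jk},$$
where $E$ has operator norm at most $\rho$, $E\sqrt{p_1}=0$ and $E^\top\sqrt{p_0}=0$. By the definition of $R$, the feasible couplings are the nonnegative members of $\mathcal S$.

The member $p_0p_1^\top$ is strictly positive, so Slater's condition holds for the constraints $\pi_{jk}\ge0$. Lagrangian duality, with multiplier $h-C\ge0$, gives
$$L_\rho(p;h)=\max_{C\le h}\ \min_{\pi\in\mathcal S}\sum_{j,k}C_{jk}\pi_{jk}.$$
The inner minimum equals $p_0^\top Cp_1-\rho\|C\|_p$, by the duality between the operator and trace norms.

(b) Take a coupling in $\Pi_\rho$. Independent randomization within atoms gives uniform $W_a$ with $Y^a=Q_a(W_a)$. The indices $J_a=\lceil NW_a\rceil$ have maximal correlation at most $\rho$, and $h^N_{J_0J_1}=1$ implies harm. Hence $L_\rho(p^N;h^N)\le L_\rho$.

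Conversely, draw $(J_0,J_1)$ from an optimal table, and draw $(W_0,W_1)$ uniformly from the corresponding grid square. Set
$$Y^0=Q_0\{(W_0-1/N)\bmod1\},\qquad Y^1=Q_1\{(W_1+1/N)\bmod1\}.$$
This coupling is in $\Pi_\rho$. Unless $J_0=1$ or $J_1=N$, harm implies
$$Q_1(J_1/N)\le Y^1<Y^0\le Q_0\{(J_0-1)/N\},$$
so that $h^N_{J_0J_1}=1$. The two exceptions have total probability at most $2/N$. The argument for $1-U_\rho$ is the same with both shifts reversed. ∎

### S2.6 Proof of Proposition 1

Write the observations as $Q_0(W_{0i})$ and $Q_1(W_{1j})$ with independent uniform variables. Under the hypothesis, $\Delta_\rho=0$. By (S1), each pair counted in $S$ satisfies $W_{1j}<T(W_{0i})$, that is,
$$\operatorname{logit}W_{1j}+2\log(1/\rho)<\operatorname{logit}W_{0i}.$$
So $S$ is at most its value under the stated logistic marginals. By Theorem 1, those marginals belong to a joint law that satisfies the hypothesis. ∎

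### S2.7 Proof of Theorem 5

Below, $c$ denotes constants that depend only on $\kappa$ and $K$.

**Step 1: a supporting inequality.** Let all entries of $p$ be at least $\kappa$, and let $C$ solve (3). Since $p_0^\top Cp_1\ge L_\rho(p)\ge0$, we have $p_0^\top(h-C)p_1\le1$. Hence $0\le h-C\le\kappa^{-2}$ entrywise, and $f_j$, $g_k$ and $\phi_a$ are bounded by $c$. By (3) and (4), $\sum_ap_a^\top\phi_a=L_\rho(p)$.

Let $(J_0,J_1)$ have any marginals $q=(q_0,q_1)$ and maximal correlation at most $\rho$. Applying the correlation bound to each coordinate gives
$$\mathbb E\langle f_{J_0},g_{J_1}\rangle\ge\langle\mathbb Ef_{J_0},\mathbb Eg_{J_1}\rangle-\tfrac\rho2\,\mathbb E\big(|f_{J_0}|^2+|g_{J_1}|^2\big).$$
The vectors $f$ and $g$ are centered under $p$, and $h\ge C$. Therefore
$$L_\rho(q)\ge\sum_aq_a^\top\phi_a-c\,|q_0-p_0|\,|q_1-p_1|.\tag{S6}$$

**Step 2: the bias.** Condition on the training sample, and let $\mu=\mathbb E\hat\psi$. With $e_1=e$ and $e_0=1-e$, Assumption 1 gives
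$$\mathbb E(\hat\psi\mid X)=\sum_ap_a^\top\hat\phi_a+\sum_a(e_a/\hat e_a-1)(p_a-\hat p_a)^\top\hat\phi_a.$$
The second sum has expectation at most $c\,\varepsilon_e(\varepsilon_0+\varepsilon_1)$ in absolute value.

Define $\mathrm{gap}=L_\rho(p)-\sum_ap_a^\top\hat\phi_a$. Apply (S6) first at $\hat p$ with $q=p$, and then at $p$ with $q=\hat p$. Because the scores are bounded, we obtain
$$-c\,|\hat p_0-p_0|\,|\hat p_1-p_1|\le\mathrm{gap}\le c\,|\hat p-p|.$$
Hence $\mu\le L_{\mathrm{FNA}}+o_{\mathbb P}(n^{-1/2})$ and $|\mu-L_{\mathrm{FNA}}|\le c(\varepsilon_0+\varepsilon_1)$.

**Step 3: part (a).** Given the training sample, the summands are independent, identically distributed and bounded by $c$. This gives the stated rate.

Consider any sequence of such laws whose variances converge. If the limit is positive, the Lindeberg central limit theorem applies and the sample variance is consistent. If the limit is zero, then $\sqrt n(\hat L-\mu)\to0$ in probability while $\hat\sigma\ge\sigma_0$. Thus, uniformly over these laws and for each $z>0$,
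$$\mathbb P\{\sqrt n(\hat L-\mu)>z\hat\sigma\}\le1-\Phi(z)+o(1).$$
Combining this with Step 2 and $\hat\sigma\ge\sigma_0$ proves (a).

**Step 4: part (b).** Where $|\hat p(x)-p(x)|<\delta(x)$, the function $L_{\rho(x)}$ is differentiable at $\hat p(x)$. Inequality (S6) at $\hat p(x)$ is an equality at $q=\hat p(x)$, so $(\hat\phi_0,\hat\phi_1)$ is the gradient there along the simplices. Hence $|\mathrm{gap}|\le B|\hat p-p|^2$ at such $x$.

The remaining $x$ have probability at most $B\|\hat p-p\|_\infty^\omega$. By Step 2,
$$\mathbb E|\mathrm{gap}|\le B(\varepsilon_0^2+\varepsilon_1^2)+cB\|\hat p-p\|_\infty^{1+\omega}=o_{\mathbb P}(n^{-1/2}).$$
So $\mu-L_{\mathrm{FNA}}=o_{\mathbb P}(n^{-1/2})$. Under the variance condition, the ratio of $\hat\sigma$ to the conditional standard deviation tends to one in probability. The central limit theorem of Step 3 then gives (b). ∎
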